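\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dS}{\,\mathrm{d}S}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}

\title[Uniqueness of the optimal harvesting effort]{Uniqueness of the optimal harvesting effort for a logistic model with grazing and slow diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We maximize $J=\int_\Omega(hu-B_1h-B_2h^2)\dx$ over efforts $0\le h\le H$ and densities $u\ge0$ satisfying
\[
-\Delta u=\lambda\Big[u-\frac{u^2}{K}-c\frac{u^2}{1+u^2}-h(x)u\Big]\ \text{ in }\Omega\subset\R^N,
\qquad \frac{\partial u}{\partial\eta}+qu=0\ \text{ on }\partial\Omega .
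\]
For $c<2(1-H)$ and large $K$ and $\lambda$, Mallick, Ardra and Sasi proved that the optimality system has a unique solution if $N\in\{2,3\}$ and $B_2$ is large. We prove this for every $N$ and all $B_1,B_2\ge0$, with an explicit bound on $K$ and a threshold for $\lambda$ that is independent of the costs. We then allow arbitrary $c$, $K$, $H$ and $B_2$, including the bistable range. For every $B_1\ge0$, with at most one exception, the optimal control is unique when $\lambda$ is large. An example shows that, for every large $\lambda$, there can be two optimal controls at some $B_1$ near the exceptional value. For $H<1$ we also determine exactly when every control has a unique positive state for all large $\lambda$.
\end{abstract}

\maketitle

\noindent{\bf Keywords:} Optimal harvesting, Grazing, Bistability, Robin boundary condition, Uniqueness, Calibration

\section{Introduction}\label{s1}

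\noindent Let $\Omega$ be a bounded $C^2$ domain in $\R^N$, $N\ge1$, with outward normal $\eta$. This paper concerns the harvesting of a population whose steady density solves
\begin{equation}\label{main}
\left\{
\begin{aligned}
-\Delta u&=\lambda\,[f(u)-h(x)u] &&\text{in }\Omega,\\
\frac{\partial u}{\partial\eta}+qu&=0 &&\text{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
where
\[
f(s)=s\,(1-g(s)),\qquad g(s)=\frac sK+\frac{cs}{1+s^2},
\]
and $\lambda,K,q>0$, $c\ge0$. The function $f$ combines logistic growth with a saturating loss to grazers or predators. It is a classical example of an ecological model with several stable equilibria \cite{LJH,May}. Large $\lambda$ means slow diffusion. The effort $h$ ranges over
\[
U=\{h\in L^2(\Omega):0\le h\le H\},\qquad H>0,
\]
and the payoff is
\begin{equation}\label{obj}
J(h,u)=\int_\Omega\big(hu-C(h)\big)\dx,\qquad C(k)=B_1k+B_2k^2,\qquad B_1,B_2\ge0 .
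\end{equation}
Since one control may support several states, we work with pairs. A pair $(h,u)$ is \emph{admissible} if $h\in U$ and $u\in H^1(\Omega)\cap L^\infty(\Omega)$ is a nonnegative weak solution of \eqref{main}. It is \emph{optimal} if it maximizes $J$ among admissible pairs, and then $h$ is an \emph{optimal control}. If each $h\in U$ has exactly one positive state $u_h$, the optimal controls are the maximizers of $h\mapsto J(h,u_h)$.

For $c=0$ and the Dirichlet condition, this problem was treated by Ca\~nada, G\'amez and Montero \cite{CGM} and by Ding and Lenhart \cite{DL}. Their uniqueness theorems need the quadratic cost to dominate. G\'amez and Montero \cite{GM} obtained uniqueness under strong crowding. For the logistic equation with the Neumann condition and no cost, Mazari and Ruiz-Balet \cite{MR} proved that the yield is concave when the total effort is small, provided $N=1$ or the resources are nearly constant. They also noted that a constant effort is optimal in a homogeneous habitat. Lamonaca, Mazari-Fouquer and Nadin \cite{LMN} recently found regimes of uniqueness and of nonuniqueness for a one-dimensional mean field control version of the logistic problem.

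The problem \eqref{main}--\eqref{obj} with grazing was posed by Mallick, Ardra and Sasi \cite{MAS}, and theirs is the closest earlier work. Assuming $c<2(1-H)$, with $K$ and $\lambda$ large, they proved that the positive state is unique and that an optimal control exists. They also proved that the optimality system has only one solution if, in addition, $N\in\{2,3\}$ and $B_2$ is large. We remove the last two conditions, and we then study uniqueness of the optimal control with no restriction on $c$, $K$ or $H$.

We begin with the exact range of parameters in which the state is unique. If $cK\le8$, then $g$ is strictly increasing. If $cK>8$, then $g'$ has two positive zeros $s_1<\sqrt3<s_2$ and is negative exactly between them. Let $\lambda_1$ be the principal eigenvalue of $-\Delta$ with the boundary condition in \eqref{main}.

\begin{theorem}\label{T1}
Let $0<H<1$. Suppose that one of the following holds:
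\[
\text{\rm(a) } cK\le8;\qquad
\text{\rm(b) } cK>8,\ g(s_2)\ge1;\qquad
\text{\rm(c) } cK>8,\ g(s_1)<1-H .
\]
Then for all large $\lambda$, problem \eqref{main} has exactly one positive solution for each $h\in U$. In cases {\rm(a)} and {\rm(b)} it suffices that $\lambda>\lambda_1/(1-H)$. If none of {\rm(a)--(c)} holds, then some constant $h\in U$ has at least two positive solutions for all large $\lambda$.
\end{theorem}

\noindent For constant $h$ and a monostable reaction, uniqueness for large $\lambda$ is well understood; see \cite{SZ} and the references there. Our main results concern the control problem. A \emph{solution of the optimality system} (OS) is a triple $(h,u,p)$ such that $(h,u)$ is admissible, $u>0$, the function $p\in H^1(\Omega)$ solves
\begin{equation}\label{adj}
-\Delta p=\lambda\,[(f'(u)-h)p+h]\ \text{ in }\Omega,\qquad \frac{\partial p}{\partial\eta}+qp=0\ \text{ on }\partial\Omega,
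\end{equation}
and, almost everywhere in $\Omega$,
\begin{equation}\label{VI}
\big(\Phi-C'(h)\big)(k-h)\le0\quad\text{for all }k\in[0,H],\qquad\text{where }\Phi=u(1-p).
\end{equation}
For $B_2>0$, condition \eqref{VI} says that $h=\min\{H,\max\{0,(\Phi-B_1)/(2B_2)\}\}$. This is the system derived in \cite[Section 4]{MAS}, our $p$ being $\lambda$ times the adjoint used there.

Put $r_0=\sup\{s\ge0:g(s)<1\}\le K$. For $H<1$ let $r_H$ be the smallest positive root of $g=1-H$.

\begin{theorem}\label{T2}
Let $0<H<1$ and assume that
\begin{equation}\label{conc}
g'>0\quad\text{and}\quad f''<0\quad\text{on }[r_H,r_0].
\end{equation}
There is $\lambda^*=\lambda^*(\Omega,q,c,K,H)$ such that, for all $\lambda\ge\lambda^*$ and all $B_1,B_2\ge0$, {\rm(OS)} has exactly one solution $(h,u,p)$, and $h$ is the only optimal control. Condition \eqref{conc} holds if $cK<4$, and also if
\begin{equation}\label{Kstar}
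c<2(1-H)\quad\text{and}\quad K>\frac{4c}{(2(1-H)-c)^2}.
\end{equation}
\end{theorem}

\noindent For general parameters, $f$ need not be concave on the range of the states, and the control need not determine the state. The answer then depends on the problem without diffusion, which is to find
\[
F^*=\max_{s\in S}F(s),\qquad F(s)=f(s)-C(1-g(s)),\qquad S=\{s\ge0:\ 0\le1-g(s)\le H\}.
\]
Below, a \emph{maximizer} is a point of $S$ at which $F=F^*$. Given $c,K,H,B_2$, we call $B_1\in[0,r_0)$ \emph{exceptional} if there is more than one maximizer, or if $F'=F''=0$ at a maximizer.

\begin{theorem}\label{T3}
Let $c\ge0$, $K,H,q>0$ and $B_2\ge0$ be arbitrary.
\begin{enumerate}[\rm(i)]
\item If $B_1\ge r_0$, then $h\equiv0$ is the only optimal control, for every $\lambda>0$.
\item At most one $B_1\in[0,r_0)$ is exceptional.
\item Suppose that $B_1\in[0,r_0)$ is not exceptional. Let $s^*$ be the maximizer and $h^*=1-g(s^*)$. For all large $\lambda$ there is exactly one optimal pair $(h_\lambda,u_\lambda)$, and together with its adjoint it solves {\rm(OS)}. As $\lambda\to\infty$, we have $u_\lambda\to s^*$ uniformly on $\overline\Omega$ and
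\begin{equation}\label{value}
J(h_\lambda,u_\lambda)=F^*|\Omega|-\frac{q\,h^*}{\lambda\,g'(s^*)}\,|\partial\Omega|+o(\lambda^{-1}).
\end{equation}
\end{enumerate}
\end{theorem}

\noindent In (iii) the threshold for $\lambda$ depends on all the data, and we make no claim at the exceptional value itself. The last theorem shows that the threshold cannot in general be uniform in $B_1$. It also shows that Theorem \ref{T2} is false if \eqref{conc} is replaced by uniqueness of the state.

\begin{theorem}\label{T4}
Suppose that there are two maximizers for $B_1=b\in(0,r_0)$, and let $\beta>0$. For every sufficiently large $\lambda$ there is $B_1>0$, with $|B_1-b|\le\beta$, for which there are at least two optimal controls. Such a $b$ exists when $c=3/2$, $K=16/3$, $H=1/2$ and $0\le B_2\le1/10$, although in this case each control has exactly one positive state for $\lambda>2\lambda_1$.
\end{theorem}

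\noindent The proofs use an exact formula for the difference of two payoffs, which contains a free multiplier depending on the ratio of the two states. A Liouville argument shows that the relevant solutions of (OS) are nearly constant, and a suitable multiplier then shows that they are strict global maxima. Without concavity, the multiplier is built from a nondecreasing solution of a Hamilton--Jacobi inequality for the problem without diffusion.

Several ingredients are borrowed. Identities for the ratio of two solutions go back to Picone; compare \cite{BO}. Rescaling is a standard route to uniqueness for large $\lambda$ \cite{Dancer}. Global optimality is certified through the adjoint in \cite{ADH}, and gradient bounds for the state enter the uniqueness proof in \cite{LMN}. State-dependent multipliers, or calibrations, are classical in optimal control \cite{Krotov}. Theorem \ref{T4} combines the interface estimate for phase transitions \cite{Modica} with a continuity argument like the one used by Pighin \cite{Pighin} for tracking functionals.

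Section \ref{s2} contains the proof of Theorem \ref{T1}. Section \ref{s3} treats existence of an optimal pair and the problem without diffusion, and Section \ref{s4} develops the tools for (OS). Theorems \ref{T2}, \ref{T3} and \ref{T4} are proved in Sections \ref{s5}, \ref{s6} and \ref{s7}. The letters $\mu$ and $M$ denote small and large positive constants, which may change from line to line.

\section{Existence and uniqueness of positive solutions}\label{s2}

\noindent We use the following standard facts. The map $w\mapsto(-\Delta w+w,\partial_\eta w+qw)$ is an isomorphism from $W^{2,r}(\Omega)$ onto $L^r(\Omega)\times W^{1-1/r,r}(\partial\Omega)$ for $q\ge0$ and $1<r<\infty$ \cite[Section 2.4]{Grisvard}. Hence states and adjoints lie in every $W^{2,r}(\Omega)$, and so in $C^1(\overline\Omega)$. By the strong maximum principle and Hopf's lemma, a state is either zero or positive on $\overline\Omega$. Between an ordered subsolution and supersolution there is a solution, and there is a largest one \cite{Amann}.

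Since $f\le0$ on $[r_0,\infty)$, testing \eqref{main} with $(u-r_0)^+$ gives $u\le r_0$. As $q>0$, the strong maximum principle improves this to
\begin{equation}\label{upper}
u<r_0\quad\text{in }\Omega .
\end{equation}
Later we also let the Robin coefficient vary in $[0,q]$. The bound $u\le K$ holds throughout this range, because $f<0$ on $(K,\infty)$.

Choose $d\in C^2(\overline\Omega)$ equal to the distance to $\partial\Omega$ near $\partial\Omega$, and set
\[
\omega=\exp\big(q\lambda^{-1/2}\arctan(\lambda^{1/2}d)\big).
\]
Then $\partial_\eta\omega+q\omega=0$ on $\partial\Omega$, and there is $M_0$ such that
\begin{equation}\label{omega}
|\omega-1|+\frac{|\Delta\omega|}{\lambda\omega}\le M_0\lambda^{-1/2}\qquad(\lambda\ge1).
\end{equation}
Thus, for $s>0$, the function $s\omega$ is a strict subsolution of \eqref{main} whenever $1-h-g(s\omega)>M_0\lambda^{-1/2}$.

\begin{lemma}\label{lower}
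Suppose that $g<1-H$ on $[0,s]$. For all large $\lambda$, every positive solution of \eqref{main}, for every $h\in U$, satisfies $u>s$ on $\overline\Omega$.
\end{lemma}

\begin{proof}
Take $s'>s$ with $g<1-H$ on $[0,s']$. For large $\lambda$ we have $s'\omega>s$, and $\sigma\omega$ is a strict subsolution for all $\sigma\in(0,s']$ and $h\in U$. Let $\sigma=\min(u/\omega)>0$ and suppose that $\sigma\le s'$. Then $z=u-\sigma\omega\ge0$ satisfies $-\Delta z+M\lambda z>0$ and the Robin condition. Hence $z>0$ on $\overline\Omega$, contrary to the definition of $\sigma$. So $u>s'\omega>s$.
\end{proof}

\begin{lemma}\label{picone}
Let $(h,u)$ and $(k,v)$ be admissible, with $u>0$, and put $t=v/u$. Then
\begin{equation}\label{ratio}
\operatorname{div}(u^2\nabla t)=\lambda u^2t\,\big[k-h+g(v)-g(u)\big]\ \text{ in }\Omega,\qquad \partial_\eta t=0\ \text{ on }\partial\Omega .
\end{equation}
If $k=h$, $v>0$, and $g$ is strictly increasing on an interval containing the values of $u$ and $v$, then $u=v$.
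\end{lemma}

\begin{proof}
Formula \eqref{ratio} follows from $u^2\nabla t=u\nabla v-v\nabla u$. For $k=h$, testing it with $t-1$ gives
\[
\int_\Omega u^2|\nabla t|^2\dx+\lambda\int_\Omega v(v-u)\big(g(v)-g(u)\big)\dx=0 . \qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}.}

\noindent{\bf Existence.} If $\lambda>\lambda_1/(1-H)$, a small positive multiple of the principal eigenfunction is a subsolution, and $K$ is a supersolution.

\noindent{\bf Uniqueness.} In case (a), $g$ is strictly increasing on $[0,\infty)$. In case (b) we have $r_0<s_1$, so all solutions take values in $[0,s_1]$ by \eqref{upper}. In case (c) we have $g<1-H$ on $[0,s_2]$, so for large $\lambda$ all positive solutions exceed $s_2$ by Lemma \ref{lower}. Lemma \ref{picone} applies in each case.

\noindent{\bf Multiplicity.} Suppose that $cK>8$, $g(s_2)<1$ and $g(s_1)\ge1-H$. Take $h\equiv1-\min\{1,g(s_1)\}\in[0,H]$. The constant $s_1$ is a supersolution, so for large $\lambda$ there is a positive solution below $s_1$. Moreover $1-h>g(s_2)$. Hence for large $\lambda$ the function $s_2\omega$ is a subsolution with $s_1<s_2\omega<K$, which gives a second solution. \qed

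\section{Existence of an optimal control and the best constant effort}\label{s3}

\begin{lemma}\label{compact}
Fix $\lambda$. Let $(h_n,u_n)$ be admissible for Robin coefficients $q_n\to q_\infty$ in $[0,q]$. Along a subsequence, $h_n\to h$ weakly$^*$ in $L^\infty(\Omega)$ and $u_n\to u$ in $C^1(\overline\Omega)$. The pair $(h,u)$ is admissible for $q_\infty$, and $\limsup J(h_n,u_n)\le J(h,u)$ along this subsequence. In particular, an optimal pair exists.
\end{lemma}

\begin{proof}
Since $0\le u_n\le K$, the $u_n$ are bounded in $W^{2,r}(\Omega)$ with $r>N$. This gives the convergence and allows us to pass to the limit in \eqref{main} and in $\int_\Omega h_nu_n\dx$. The convex functional $\int_\Omega C(h)\dx$ is weakly lower semicontinuous.
\end{proof}

\noindent With a maximizer $s^*$ we associate the numbers
\begin{equation}\label{stars}
h^*=1-g(s^*),\qquad a=s^*g'(s^*)=h^*-f'(s^*),\qquad p^*=\frac{h^*}{a},\qquad \Phi^*=s^*(1-p^*).
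\end{equation}

\begin{lemma}\label{scalar}
Let $0\le B_1<r_0$. Then $F^*>0$, and the following hold.
\begin{enumerate}[\rm(i)]
\item If $s\ge0$ and $0<k\le\min\{H,1-g(s)\}$, then $ks-C(k)\le F^*$. Equality implies that $s$ is a maximizer and is the largest root of $g=1-k$.
\item A maximizer $s^*$ satisfies $B_1<s^*<r_0$, $g'(s^*)>0$, $0<p^*\le1$, and $g(s)>g(s^*)$ for all $s>s^*$. Moreover
\begin{equation}\label{Fprime}
F'(s^*)=-g'(s^*)\big(\Phi^*-C'(h^*)\big)\le0,\quad\text{with equality if }h^*<H .
\end{equation}
Thus $(h^*,s^*,p^*)$ solves {\rm(OS)} with Robin coefficient $0$. If $F'(s^*)=0$, then
\begin{equation}\label{Fsecond}
(s^*)^2F''(s^*)=p^*(s^*)^2f''(s^*)-2\Phi^*a-2B_2a^2\le0 .
\end{equation}
\item If $s$ and $s'$ are maximizers for $B_1$ and $B_1'$, where $B_1<B_1'<r_0$, then $s\le s'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s$ slightly below $r_0$, the number $k=1-g(s)$ is small and positive, so $F(s)=k(s-B_1-B_2k)>0$.

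(i) The largest root $s'$ of $g=1-k$ satisfies $s'\ge s$, $s'\in S$ and $F(s')=ks'-C(k)$.

(ii) From $F^*>0$ we get $h^*>0$ and $B_1<s^*<r_0$. By (i), $g>g(s^*)$ on $(s^*,\infty)$. Hence points slightly to the right of $s^*$ lie in $S$, and $F'(s^*)\le0\le g'(s^*)$. Since
\begin{equation}\label{Fp}
F'=1-g-g'\,\big(s-C'(1-g)\big)
\end{equation}
and $h^*>0$, we cannot have $g'(s^*)=0$. Formula \eqref{Fp} now gives \eqref{Fprime}, because $s^*$ is interior to $S$ when $h^*<H$. In particular $\Phi^*\ge0$, so $p^*\le1$. For \eqref{Fsecond}, use $F''=f''+C'(1-g)g''-2B_2(g')^2$ and $sg''=-f''-2g'$.

(iii) Adding the two maximality inequalities gives $(B_1'-B_1)(g(s')-g(s))\ge0$. By (ii), this excludes $s>s'$.
\end{proof}

\noindent The next lemma depends on the particular form of the grazing term.

\begin{lemma}\label{one}
At most one $B_1\in[0,r_0)$ is exceptional.
\end{lemma}

\begin{proof}
Let $\ell$ be the largest root of $g=1-H$ if $H<1$, and let $\ell=0$ otherwise. By Lemma \ref{scalar}, all maximizers lie in $I=[\ell,r_0)$, and $g\ge1-H$ on $I$. Where $g'>0$, formula \eqref{Fp} reads $F'=g'\,(B_1-\phi)$, with
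\[
\phi=s-\frac{1-g}{g'}-2B_2(1-g),\qquad \phi'=2+2B_2g'+\frac{(1-g)g''}{(g')^2}.
\]
Let $Z$ be the set of points of $I$ at which at least one of the inequalities $g<1$, $g'>0$, $\phi'>0$ fails. Neither $\phi$ nor $Z$ depends on $B_1$.

\emph{Step 1: $Z$ is an interval, possibly empty.} If $c=0$, then $Z$ is empty, so let $c>0$. We have $g''=2cs(s^2-3)/(1+s^2)^3$. Hence at $s=0$ and at points $s\ge\sqrt3$, the first two inequalities imply the third. Put $\sigma=\sqrt3$ if $cK\le8$, and $\sigma=s_1$ otherwise. On $(0,\sigma)$ we have $g'>0>g''$, and $\phi'$ has the sign of $\Psi-1$, where
\[
\Psi=g-\frac{2(g')^2(1+B_2g')}{g''}.
\]
Differentiation gives
\[
\Psi'=3g'(1+B_2g')\,(T-W),\qquad T=\frac{2g'g'''}{3(g'')^2},\qquad W=2-\frac1{1+B_2g'} .
\]
The function $W$ is nonincreasing and $W\ge1$. With $x=s^2$ and $\nu=\frac1{cK}-\frac18$, one computes
\[
T=AY,\qquad A=6-x-\frac1x\le4,\qquad Y=\frac18+\nu\Big(\frac{1+x}{3-x}\Big)^2=\frac{(1+x)^2g'}{c(3-x)^2}>0 .
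\]
If $cK\ge8$, then $T\le\frac12$, so $\Psi$ is decreasing. If $cK<8$, consider a point at which $T\ge1$. There $A>0$ and $Y\ge\frac14$, so
\[
\frac{Y_x}{Y}\ge\frac12\cdot\frac{8}{(1+x)(3-x)}\ge1 .
\]
Also $A_x/A\ge-\frac13$, since $A_x\ge0$ for $x\le1$, while $A_x\ge-\frac89$ and $A\ge\frac83$ for $1\le x<3$. Thus $T-W$ has positive derivative at each of its zeros. So $\Psi'$ changes sign at most once, from negative to positive. In both cases $Z_1=\{s\in(0,\sigma):\Psi\le1\}$ is an interval.

Put $s_1=s_2=\sqrt3$ when $cK=8$. If $cK<8$, or if $cK\ge8$ and $g(s_2)\ge1$, then $g<1$ and $g'>0$ on $I$, so $Z=I\cap Z_1$. In the remaining case,
\[
Z=I\cap\big(Z_1\cup\{s\in(0,s_1):g\ge1\}\cup[s_1,s_2]\big).
\]
Each of the first two sets in this union is empty or an interval ending at $s_1$. So $Z$ is an interval.

\emph{Step 2: degenerate maximizers.} Suppose that, for some $B_1$, a maximizer $s$ has $F'(s)=F''(s)=0$. Then $\phi(s)=B_1$ and $\phi'(s)=0$, so $s\in Z$. The zeros of the rational function $\phi'$ are isolated. Maximality therefore forces $\phi'>0$ at all other points of $I$ near $s$, and Step 1 gives $Z=\{s\}$. Hence $I\subset S$, $g'>0$ on $I$, and $\phi$ is strictly increasing on $I$. The maximizer is then unique for every $B_1$, and $\phi(s)$ is the only exceptional value.

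\emph{Step 3: ties.} Suppose that the situation of Step 2 never occurs. At a maximizer in $Z$ we have $\phi'\le0$. If $F'$ vanished there, we would get $F''=-g'\phi'\ge0$, and so $F''=0$ by \eqref{Fsecond}. Thus $F'\ne0$, and the maximizer is $\ell$ by Lemma \ref{scalar}(ii). Each component of $I\setminus Z$ lies in $S$ and contains at most one maximizer, since $\phi$ is strictly increasing on it. There are at most two components, and at most one if $\ell\in Z$.

Consequently there are two sets independent of $B_1$, one lying to the left of the other, such that every exceptional $B_1$ has a maximizer in each. Two exceptional values would contradict Lemma \ref{scalar}(iii).
\end{proof}

\begin{lemma}\label{constant}
Let $B_1$ range over a compact subset of $[0,r_0)$, and let $s^*$ be a maximizer. For large $\lambda$ there is an admissible pair $(h^*,v)$ with
\[
J(h^*,v)=F^*|\Omega|-\lambda^{-1}qs^*p^*|\partial\Omega|+O(\lambda^{-3/2}).
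\]
The threshold for $\lambda$ and the error term are uniform in $B_1$ and $s^*$.
\end{lemma}

\begin{proof}
The maximizers in question form a compact subset of $(0,\infty)$ on which $g'>0$. By \eqref{omega}, if $M_1$ is a large constant and $\lambda$ is large, then $(s^*-M_1\lambda^{-1/2})\omega$ is a subsolution for $h\equiv h^*$ lying below the supersolution $s^*$. So there is a solution $v$ with $0\le s^*-v\le M\lambda^{-1/2}$. Integrating its equation gives
\[
\frac q\lambda\int_{\partial\Omega}v\dS=\int_\Omega v\big(g(s^*)-g(v)\big)\dx=\big(a+O(\lambda^{-1/2})\big)\int_\Omega(s^*-v)\dx .
\]
The claim follows from $J(h^*,v)=F^*|\Omega|-h^*\int_\Omega(s^*-v)\dx$.
\end{proof}

\section{The optimality system}\label{s4}

\noindent In this section the Robin coefficient may be zero. Write $R(u,v)=f(v)-f(u)-f'(u)(v-u)$. For real numbers $h,u,p,k,t,y$, and with $\Phi=u(1-p)$, define
\begin{equation}\label{E}
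E(h,u,p;k,t,y)=t(\Phi-y)(k-h)-C(k)+C(h)+pR(u,tu)-ty\big(g(tu)-g(u)\big).
\end{equation}
For $t>0$ and the particular value $y=\vartheta(1-1/t)$, this becomes
\begin{equation}\label{Eloc}
\begin{split}
E={}&t\big(\Phi-C'(h)\big)(k-h)+\big(C'(h)-\vartheta\big)(t-1)(k-h)-B_2(k-h)^2\\
&+pR(u,tu)-\vartheta(t-1)\big(g(tu)-g(u)\big).
\end{split}
\end{equation}

\begin{lemma}\label{identity}
Let $(h,u)$ and $(k,v)$ be admissible, with $u>0$. Let $p$ solve \eqref{adj}, and put $t=v/u$. For every function $\pi$ that is Lipschitz and piecewise $C^1$ on the range of $t$,
\begin{equation}\label{diff}
\begin{split}
J(k,v)-J(h,u)={}&\int_\Omega E\big(h,u,p;k,t,\pi(t)\big)\dx\\
&-\frac1\lambda\int_\Omega\big(\pi'(t)|\nabla t|^2-2\pi(t)\nabla t\cdot\nabla\log u\big)\dx .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let $L=-\lambda^{-1}\Delta+h-f'(u)$. Then $Lp=h$ and $L(v-u)=R(u,v)-(k-h)v$. Green's formula gives
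\[
\int_\Omega h(v-u)\dx=\int_\Omega p\,\big[R(u,v)-(k-h)v\big]\dx .
\]
Since $kv-hu=(k-h)v+h(v-u)$, this proves \eqref{diff} for $\pi=0$. Testing \eqref{ratio} with $\pi(t)/u^2$ shows that the terms of \eqref{diff} containing $\pi$ add up to zero.
\end{proof}

\begin{lemma}\label{necessary}
Let $(h,u)$ be admissible, with $u>0$ and $g'(u)>0$ on $\overline\Omega$. Then the linearization of \eqref{main} at $u$ is invertible in $W^{2,r}(\Omega)$, and \eqref{adj} has a unique solution $p$. It satisfies
\[
0\le p\le \frac{HK}{\min_{\overline\Omega}u^2g'(u)} .
\]
If $(h,u)$ is optimal, then $(h,u,p)$ solves {\rm(OS)}.
\end{lemma}

\begin{proof}
We have $Lu=u^2g'(u)$. Testing this with $\varphi^2/u$ gives, first for smooth $\varphi$ and then for all $\varphi\in H^1(\Omega)$,
\begin{equation}\label{ground}
\begin{split}
\frac1\lambda\int_\Omega|\nabla\varphi|^2\dx&+\frac q\lambda\int_{\partial\Omega}\varphi^2\dS+\int_\Omega(h-f'(u))\varphi^2\dx\\
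&=\int_\Omega\Big(\frac{u^2}{\lambda}\Big|\nabla\frac\varphi u\Big|^2+ug'(u)\varphi^2\Big)\dx .
\end{split}
\end{equation}
So the form of $L$ is coercive. Hence $L$ is invertible and satisfies the weak maximum principle. Comparing $p$ with $0$ and with a multiple of $u$ gives the bounds.

Let $(h,u)$ be optimal and $k\in U$. By the implicit function theorem, for small $\tau>0$ the control $h+\tau(k-h)$ has a positive state within $O(\tau)$ of $u$ in $C(\overline\Omega)$. Apply \eqref{diff} with $\pi=0$, divide by $\tau$, and let $\tau\to0$. This gives $\int_\Omega(\Phi-C'(h))(k-h)\dx\le0$. As $k\in U$ is arbitrary, \eqref{VI} follows.
\end{proof}

\noindent Now let $B_1<r_0$ and let $s^*$ be a maximizer. If $(h,u,p)$ satisfies \eqref{VI}, then adding the corresponding inequality for $(h^*,s^*,p^*)$ gives
\begin{equation}\label{mono}
(\Phi-\Phi^*)(h-h^*)\ge2B_2(h-h^*)^2,\qquad\text{and so}\qquad 2B_2|h-h^*|\le|\Phi-\Phi^*| .
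\end{equation}
We measure the distance to the constant triple by
\[
D(u,p)=\|u-s^*\|_\infty+\|p-p^*\|_\infty+\lambda^{-1/2}\|\nabla u\|_\infty .
\]
This quantity does not involve $h$, which is what allows $B_2$ to be small or zero. With $m=u/s^*-s^*/u$, put
\begin{equation}\label{G}
\begin{split}
G_\vartheta={}&\frac{s^*}{u}(\Phi-\Phi^*)(h-h^*)+(\vartheta-\Phi^*)\,m\,(h-h^*)+\vartheta m\big(g(u)-g(s^*)\big)\\
&-pR(u,s^*)-p^*R(s^*,u).
\end{split}
\end{equation}

\begin{lemma}\label{rigid}
Fix $c,K,H,q$, a number $\mu_0>0$, and a compact interval $I\subset(0,\infty)$ on which $g'>0$. Let $(h_n,u_n,p_n)$ solve {\rm(OS)} with $\lambda=\lambda_n\to\infty$. The Robin coefficient in $[0,q]$, the costs $B_1\in[0,r_0)$ and $B_2\ge0$, and the maximizer $s_n^*$ may depend on $n$. Assume that
\begin{enumerate}[\rm(i)]
\item $s_n^*$ and the values of $u_n$ lie in $I$, and $\|p_n\|_\infty$ is bounded;
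\item $G_{\vartheta_n}\ge\mu_0(u_n-s_n^*)^2$ a.e.\ in $\Omega$, for some bounded sequence $\vartheta_n\ge\Phi_n^*$.
\end{enumerate}
Then $D(u_n,p_n)\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} If the claim fails, then along a subsequence there are points $x_n\in\overline\Omega$ at which $|u_n-s_n^*|+|p_n-p_n^*|+\lambda_n^{-1/2}|\nabla u_n|$ stays away from zero. We may assume that $s_n^*\to s^*$ and $\vartheta_n\to\vartheta$. The limits satisfy \eqref{stars}, $0\le p^*\le1$ and $\vartheta\ge\Phi^*$.

Pass to the variable $\lambda_n^{1/2}(x-x_n)$. The rescaled states and adjoints have uniformly bounded Laplacians, and their Robin coefficients tend to $0$. Along a subsequence, the rescaled domains converge locally in $C^2$ to $\R^N$ or to a half-space. By local $W^{2,r}$ estimates up to the boundary, we may assume that the states and adjoints converge locally in $C^1$ up to the boundary, and that the controls converge weakly$^*$. In the case of a half-space the limits satisfy the Neumann condition, and we reflect all three functions evenly. We obtain bounded functions $h,u,p$ on $\R^N$, with $u$ taking values in $I$, such that $(u,p)\not\equiv(s^*,p^*)$ and
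\[
-\Delta u=f(u)-hu,\qquad -\Delta p=(f'(u)-h)p+h .
\]
The gradients of $u$ and $p$ are bounded. Since \eqref{G} is affine in $h$, the inequality $G_\vartheta\ge\mu_0(u-s^*)^2$ passes to the limit.

\emph{Step 2: an estimate for $u$.} Put $w=u-s^*$, $z=p-p^*$ and $\gamma=h-h^*$. The state equation can be written in each of the forms
\begin{gather*}
-\Delta w=(f'(u)-h)w-R(u,s^*)-\gamma s^*,\qquad -\Delta w=-aw+R(s^*,u)-\gamma u,\\
\frac{\Delta u}{u}=\gamma+g(u)-g(s^*).
\end{gather*}
Multiply the first by $p$ and the second by $-p^*$, and add them to $w\Delta p$. Using $ap^*=h^*$, we find
\[
w\Delta z-z\Delta w=\gamma\big[s^*(1-p)-u(1-p^*)\big]-pR(u,s^*)-p^*R(s^*,u).
\]
The square bracket equals $\frac{s^*}{u}(\Phi-\Phi^*)-\Phi^*m$. For $\Lambda=w^2/(s^*u)$, the third form gives
\[
\Delta\Lambda=m\big(\gamma+g(u)-g(s^*)\big)+2s^*u^{-3}|\nabla u|^2 .
\]
Therefore
\begin{equation}\label{div}
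2\operatorname{div}(w\nabla z)+\Delta(\vartheta\Lambda-wz)=G_\vartheta+2\vartheta s^*u^{-3}|\nabla u|^2 .
\end{equation}
Let $\zeta=\exp(-\nu\sqrt{1+|x|^2})$ with $0<\nu\le1$, so that $|\nabla\zeta|+|\Delta\zeta|\le M\nu\zeta$. In the rest of the proof, integrals are over $\R^N$ and $M$ is independent of $\nu$. Testing \eqref{div} with $\zeta$ gives
\begin{equation}\label{est1}
\int\zeta\big(w^2+\vartheta|\nabla u|^2\big)\le M\nu\int\zeta\big(w^2+z^2+|\nabla z|^2\big).
\end{equation}

\emph{Step 3: an estimate for $p$.} Let $L=-\Delta+h-f'(u)$. Since $(1-p^*)h^*+p^*f'(s^*)=0$,
\[
Lz=(1-p^*)\gamma+p^*\big(f'(u)-f'(s^*)\big)=(1-p^*)\frac{\Delta u}{u}+O(|w|).
\]
Identity \eqref{ground} holds on $\R^N$, with $\lambda=1$ and no boundary term. So the form of $L$ is coercive on $H^1(\R^N)$. Its value at $\sqrt\zeta\,z$ is $\int\zeta zLz+\int|\nabla\sqrt\zeta|^2z^2$. For small $\nu$ it follows that
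\[
\int\zeta\big(z^2+|\nabla z|^2\big)\le M\int\zeta zLz\le M\int\zeta\Big(|w||z|+(1-p^*)|\nabla u|\big(|z|+|\nabla z|\big)\Big).
\]
In the last step we integrated the term containing $\Delta u$ by parts and used the bound on $\nabla u$. Now $(1-p^*)^2\le\Phi^*/s^*\le\vartheta/s^*$, so Young's inequality gives
\begin{equation}\label{est2}
\int\zeta\big(z^2+|\nabla z|^2\big)\le M\int\zeta\big(w^2+\vartheta|\nabla u|^2\big).
\end{equation}
For small $\nu$, \eqref{est1} and \eqref{est2} force $w\equiv z\equiv0$. This contradicts Step 1.
\end{proof}

\section{Uniqueness of the optimality system}\label{s5}

\noindent{\bf Proof of Theorem \ref{T2}.} All constants and thresholds in this proof are independent of $B_1$ and $B_2$. Choose $\underline r\in(0,r_H)$ such that $g'>0$ and $f''<0$ on $I=[\underline r,r_0]$. For large $\lambda$, Lemma \ref{lower} and \eqref{upper} show that all positive states take values in $I$. As in Section \ref{s2}, each control $h$ then has exactly one positive state $u_h$. Since $J(h,0)\le J(h,u_h)$, the pair $(h,u_h)$ is optimal whenever $h$ is an optimal control. By Lemmas \ref{compact} and \ref{necessary}, an optimal control exists, and each one gives a solution of (OS). Lemma \ref{necessary} also shows that in any solution of (OS) the adjoint is determined by $(h,u)$ and satisfies $0\le p\le M$. It remains to prove that $(h,u)$ is unique.

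If $B_1\ge r_0$, then $\Phi\le u<B_1$ in $\Omega$, and \eqref{VI} gives $h\equiv0$.

Let $B_1<r_0$, and choose a maximizer $s^*$. It lies in $I$. By \eqref{mono}, the concavity of $f$ on $I$, and $p\ge0$, every solution of (OS) satisfies
\[
G_{\Phi^*}\ge\Phi^*m\big(g(u)-g(s^*)\big)-p^*R(s^*,u)\ge\mu(\Phi^*+p^*)(u-s^*)^2 .
\]
Here $\Phi^*+p^*\ge\min\{1,\underline r\}$. Lemma \ref{rigid} therefore shows that $D(u,p)\to0$ as $\lambda\to\infty$, uniformly over these costs and over all solutions of (OS).

Now take $\vartheta=C'(h^*)$, so that $0\le\vartheta\le\Phi^*\le K$. If $h^*<H$, then $\vartheta=\Phi^*$. If $h^*=H$, then $p^*\ge H/\max_{s\in I}sg'(s)$. In both cases $p^*+\vartheta$ is bounded below by a positive constant.

Let $(h,u,p)$ solve (OS), and let $(k,v)$ be admissible with $v>0$. Apply Lemma \ref{identity} with $\pi(t)=\vartheta(1-1/t)$. In \eqref{Eloc}, the first term is nonpositive by \eqref{VI}. Since $C'(h)-\vartheta=2B_2(h-h^*)$, the sum of the next two is at most
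\[
B_2(h-h^*)^2(t-1)^2\le\tfrac12H|\Phi-\Phi^*|\,(t-1)^2,
\]
by \eqref{mono}. The sum of the last two is at most $-\mu(p+\vartheta)(t-1)^2$. Completing the square in the gradient terms gives
\[
-\pi'(t)|\nabla t|^2+2\pi(t)\nabla t\cdot\nabla\log u\le\vartheta(t-1)^2|\nabla\log u|^2 .
\]
Consequently
\[
J(k,v)-J(h,u)\le\int_\Omega\Big(\tfrac12H|\Phi-\Phi^*|+\frac K\lambda|\nabla\log u|^2-\mu(p+\vartheta)\Big)(t-1)^2\dx .
\]
The bracket is negative once $D(u,p)$ is small, hence for all $\lambda$ above a threshold $\lambda^*$. Then $J(k,v)<J(h,u)$ unless $v=u$, and $v=u$ implies $k=h$ by \eqref{main}. Two different solutions of (OS) would each have a larger payoff than the other, so the solution is unique.

It remains to check the sufficient conditions for \eqref{conc}. We have
\[
f''(s)=-\frac2K+c\,\frac{6s^2-2}{(1+s^2)^3}\le-\frac2K+\frac c2,\qquad g'(s)\ge\frac1K-\frac c8 .
\]
This settles the case $cK<4$. Let $cK\ge4$ and assume \eqref{Kstar}. On $[0,\sqrt{cK}]$ we have $g\le\sqrt{c/K}+c/2<1-H$, so $r_H>\sqrt{cK}$. For $s\ge\sqrt{cK}$ we have $g'>1/K-c/s^2\ge0$ and $f''<-2/K+6c/s^4<0$. \qed

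\section{Uniqueness of the optimal control without concavity}\label{s6}

\noindent Let $0\le B_1<r_0$. For $v\ge0$ and $\xi\in\R$, define
\[
\Ham(v,\xi)=\max_{0\le k\le H}\big\{kv-C(k)+\xi(f(v)-kv)\big\}=\xi f(v)+\widehat C\big((1-\xi)v\big),
\]
where $\widehat C(y)=\max_{0\le k\le H}(ky-C(k))$. The function $\Ham$ is continuous, and it is convex in $\xi$. For an admissible pair $(h,u)$ and a bounded Borel function $\Pi$,
\begin{equation}\label{weakdual}
J(h,u)\le\int_\Omega\Ham(u,\Pi(u))\dx-\int_\Omega\Pi(u)\big(f(u)-hu\big)\dx .
\end{equation}
If $\Pi$ is Lipschitz, testing \eqref{main} with $\Pi(u)$ gives
\begin{equation}\label{test}
\int_\Omega\Pi(u)\big(f(u)-hu\big)\dx=\frac1\lambda\int_\Omega\Pi'(u)|\nabla u|^2\dx+\frac q\lambda\int_{\partial\Omega}u\,\Pi(u)\dS .
\end{equation}
We therefore look for a nondecreasing $\Pi$ with $\Ham(v,\Pi(v))\le F^*$.

There is an explicit one. The function $\widehat C$ vanishes on $(-\infty,B_1]$. On $(B_1,\infty)$ it is $C^1$, strictly increasing and unbounded. Let $v_0>B_1$ solve $\widehat C(v_0)=F^*$. For $v\ge v_0$, let $\kappa(v)\in(0,H]$ be the smallest root $k$ of $kv-C(k)=F^*$. Then $\kappa$ is decreasing and $\widehat C'(v_0)=\kappa(v_0)$. Put
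\[
\Pi_0(v)=
\begin{cases}
0, & 0\le v<v_0,\\[1mm]
1-\dfrac{C'(\kappa(v))}{v}=\dfrac{\sqrt{(v-B_1)^2-4B_2F^*}}{v}, & v\ge v_0 .
\end{cases}
\]
This function is nondecreasing, with a possible jump at $v_0$. For $v>v_0$ it is positive and $\Pi_0'(v)\ge B_1/v^2$. On $[v_0,\infty)$ it is strictly increasing if $B_1+B_2>0$, and equal to $1$ otherwise. For $v\ge v_0$ the maximum defining $\Ham(v,\Pi_0(v))$ is attained at $k=\kappa(v)$. Hence
\begin{equation}\label{H0}
\Ham(v,\Pi_0(v))=
\begin{cases}
\widehat C(v)<F^*, & v<v_0,\\
F^*-v\,\Pi_0(v)\,e(v), & v\ge v_0,
\end{cases}
\qquad e(v)=\kappa(v)-1+g(v).
\end{equation}
By Lemma \ref{scalar}(i), $e\ge0$, and $e$ vanishes only at maximizers.

For a maximizer $s^*$ we have $C'(h^*)\le\Phi^*<s^*$, so $k\mapsto ks^*-C(k)$ is increasing on $[0,h^*]$. It follows that $s^*\ge v_0$ and $\kappa(s^*)=h^*$, and that $s^*=v_0$ if $h^*=H$. By \eqref{Fprime}, $\Pi_0(s^*)\ge p^*$, with equality exactly when $F'(s^*)=0$.

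The solutions of (OS) are only close to constants, so we need a strict version of $\Pi_0$ that tolerates perturbation. For the rest of this section, $B_1$ is not exceptional and $s^*$ is the maximizer. We fix $\vartheta\ge\Phi^*$ as follows:
\[
\vartheta=\Phi^*+2B_2a\ \text{ if }F'(s^*)=0;\qquad 2\vartheta a>p^*(s^*)^2f''(s^*)\ \text{ if }F'(s^*)\ne0 .
\]

\begin{lemma}\label{local}
There are $\delta_0\in(0,1)$ and $\mu>0$ with the following property. If the numbers $h\in[0,H]$, $u$, $p$ satisfy \eqref{VI} and $|u-s^*|+|p-p^*|\le\delta_0$, then $u\ge s^*/2$, $g'(u)>0$, and
\begin{enumerate}[\rm(a)]
\item $G_\vartheta\ge\mu(u-s^*)^2$;
\item $E\big(h,u,p;k,t,\vartheta(1-1/t)\big)\le-\mu(t-1)^2$ for $|t-1|\le\delta_0$ and $k\in[0,H]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $o(1)$ for quantities that tend to zero uniformly as $\delta_0\to0$. Put $\tau=u/s^*-1$ and $Q=2\vartheta a-p^*(s^*)^2f''(s^*)$. Then $m=(2+o(1))\tau$. By Taylor's formula, the last three terms of \eqref{G} add up to $(Q+o(1))\tau^2$. Likewise the last two terms of \eqref{Eloc} add up to $-\frac12(Q+o(1))(t-1)^2$.

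Suppose that $F'(s^*)\ne0$. Then $Q>0$, $h^*=H$ and $\Phi^*>C'(H)$. For small $\delta_0$, condition \eqref{VI} forces $h=H$. So the first two terms of \eqref{G} vanish. The first two terms of \eqref{Eloc} add up to $(\Phi^*-C'(H)+o(1))(k-H)\le0$. This proves (a) and (b).

Suppose that $F'(s^*)=0$. Since $B_1$ is not exceptional, \eqref{Fsecond} gives
\[
Q-2B_2a^2=-(s^*)^2F''(s^*)>0 .
\]
By \eqref{mono}, the sum of the first two terms of \eqref{G} is at least
\[
2B_2\frac{s^*}{u}(h-h^*)^2+2B_2am(h-h^*)\ge-\frac{u}{2s^*}B_2a^2m^2=-\big(2B_2a^2+o(1)\big)\tau^2 .
\]
This proves (a). Next, $C'(h)-\vartheta=2B_2(h-h^*-a)$. By \eqref{VI} and \eqref{mono}, the sum of the first three terms of \eqref{Eloc} is at most
\[
B_2(h-h^*-a)^2(t-1)^2\le\Big(B_2a^2+\tfrac12(H+2a)|\Phi-\Phi^*|\Big)(t-1)^2 .
\]
This proves (b).
\end{proof}

\noindent At the constant triple, $E$ reduces to the expression that defines $\Ham$. Indeed, $R(s^*,v)=f(v)-h^*v+a(v-s^*)$ and $v(g(v)-g(s^*))=h^*v-f(v)$. Substituting these in \eqref{E} gives
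\begin{equation}\label{EH}
E\big(h^*,s^*,p^*;k,v/s^*,s^*(\xi-p^*)\big)=kv-C(k)+\xi(f(v)-kv)-F^* .
\end{equation}
Under this correspondence, $y=\vartheta(1-1/t)$ becomes $\xi=\Pi_1(v)$, where
\[
\Pi_1(v)=p^*+\vartheta\Big(\frac1{s^*}-\frac1v\Big).
\]

\begin{lemma}\label{calib}
There are $v_-<s^*<v_+$, with $|v_\pm-s^*|\le\delta_0s^*$, and a Lipschitz, piecewise smooth function $\Pi$ on $[0,2K]$ such that
\begin{enumerate}[\rm(i)]
\item $\Pi=\Pi_1$ on $[v_-,v_+]$, and $\Pi'\ge\mu>0$ a.e.\ outside $[v_-,v_+]$;
\item $\Ham(v,\Pi(v))<F^*$ for all $v\ne s^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $O=\{(v,\xi)\in[0,\infty)\times\R:\Ham(v,\xi)<F^*\}$ is relatively open, and its vertical sections are intervals. By \eqref{H0}, it contains $(v,\Pi_0(v))$ for $v\notin\{v_0,s^*\}$. Choose $\rho\in(0,\delta_0s^*]$ such that $\Pi_1(s^*-\rho)>0$. By \eqref{EH} and Lemma \ref{local}(b), the set $O$ contains $(v,\Pi_1(v))$ for $0<|v-s^*|\le\rho$.

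We next choose $v_-\in(s^*-\rho,s^*)$ and $v_+\in(s^*,s^*+\rho)$ such that
\begin{equation}\label{order}
\Pi_0(s^*-\rho)\le\Pi_1(v_-),\qquad \Pi_1(v_+)\le\Pi_0(s^*+\rho),
\end{equation}
and such that $v_->v_0$ if $v_0<s^*$. If $B_1=B_2=0$ and $F'(s^*)=0$, then \eqref{order} holds because $\Pi_1\equiv1$. In every other case the properties of $\Pi_0$ give $\Pi_0(s^*-\rho)<p^*<\Pi_0(s^*+\rho)$, so it suffices to take $v_\pm$ close to $s^*$.

Call a path \emph{monotone} if both coordinates are nondecreasing along it. We connect the ends of the graph of $\Pi_1|_{[v_-,v_+]}$ to the lines $v=2K$ and $v=0$ by monotone paths in $O$.

\emph{The right path.} Start at $(v_+,\Pi_1(v_+))$, move vertically to the graph of $\max\{\Pi_0,\Pi_1(v_+)\}$, and follow that graph to $v=2K$. By \eqref{order}, a point of this path that is not on the graph of $\Pi_0$ has $v\le s^*+\rho$ and lies between the graphs of $\Pi_0$ and $\Pi_1$. So the path lies in $O$.

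\emph{The left path.} Let $\Gamma$ be the graph of $\Pi_0$ over $[0,v_-]$, with any jump filled in by a vertical segment. If $v_0=s^*$, then $\Gamma\subset O$. Suppose that $v_0<s^*$. Then $e(v_0)>0$ and $\Ham(v_0,0)=F^*$. By \eqref{H0} and convexity in $\xi$, all of $\Gamma$ except $(v_0,0)$ lies in $O$. Near that point $\Ham$ is $C^1$, and
\[
\partial_\xi\Ham(v_0,0)=f(v_0)-v_0\kappa(v_0)=-v_0e(v_0)<0 .
\]
In both cases, compactness gives $\xi_0\in(0,\Pi_1(v_-))$ such that $\Gamma+(0,\xi)\subset O$ for all $0<\xi\le\xi_0$. So the filled-in graph of $\max\{\Pi_0,\xi_0\}$ over $[0,v_-]$ lies in $O$. Truncate this graph from above at the height $\Pi_1(v_-)$. By \eqref{order}, the new points have $v\ge s^*-\rho$ and lie between the untruncated graph and the graph of $\Pi_1$, so they belong to $O$. Finish with a vertical segment to $(v_-,\Pi_1(v_-))$.

Inscribe a fine polygon in each path. Then replace the polygon by a convex combination of itself and the chord joining its endpoints, giving the chord a small positive weight. The result is the graph of a nondecreasing piecewise linear function with the same endpoints, and it is a compact subset of $O$. Join these two functions to $\Pi_1|_{[v_-,v_+]}$, and add a small positive multiple of $(v-v_+)^+-(v_--v)^+$. This gives $\Pi$.
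\end{proof}

\noindent We can now compare a nearly constant solution of (OS) with every admissible pair, however far away.

\begin{proposition}\label{verify}
There are $\delta\in(0,\delta_0]$ and $\mu>0$ such that the following holds for all large $\lambda$, uniformly for Robin coefficients in $[0,q]$. If $(h,u,p)$ solves {\rm(OS)} and $D(u,p)\le\delta$, then every admissible pair $(k,v)$ satisfies
\[
J(k,v)\le J(h,u)-\mu\int_\Omega(v-u)^2\dx .
\]
In particular, $(h,u)$ is the only optimal pair.
\end{proposition}

\begin{proof}
The constants below do not depend on $\delta$ or $\lambda$. Let $\tilde q\in[0,q]$ be the Robin coefficient. The ratio $t=v/u$ takes values in $[0,2K/s^*]$. On this interval put
\[
\pi(t)=s^*\big(\Pi(s^*t)-p^*\big),\qquad t_\pm=v_\pm/s^*,
\]
and abbreviate $E=E(h,u,p;k,t,\pi(t))$. On $[t_-,t_+]$ we have $\pi=\vartheta(1-1/t)$, so Lemma \ref{local}(b) gives
\begin{equation}\label{near}
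E\le-\mu(t-1)^2\qquad\text{where }t\in[t_-,t_+].
\end{equation}

We need a second bound, valid for all $t$. Replacing $(u,p)$ by $(s^*,p^*)$ in \eqref{E}, with the other arguments fixed, changes $E$ by at most $M\delta$. By convexity and \eqref{VI},
\[
C(h)-C(h^*)\le C'(h)(h-h^*)\le\Phi\,(h-h^*)\le\Phi^*(h-h^*)+M\delta .
\]
Comparing with \eqref{EH}, we obtain
\begin{equation}\label{far}
E\le\Ham\big(s^*t,\Pi(s^*t)\big)-F^*+M\delta+(h-h^*)\big(\Phi^*(1-t)+t\pi(t)\big).
\end{equation}
Fix a smooth function $\theta$, with $0\le\theta\le1$, that vanishes near $t=1$ and equals $1$ outside $(t_-,t_+)$. By Lemma \ref{calib}(ii), $\Ham(s^*t,\Pi(s^*t))\le F^*-\mu$ on the support of $\theta$. Add $1-\theta$ times \eqref{near} to $\theta$ times \eqref{far}. For small $\delta$ this gives
\begin{equation}\label{both}
E\le-\mu(t-1)^2+(h-h^*)\chi(t),\qquad \chi(t)=\theta(t)\big(\Phi^*(1-t)+t\pi(t)\big).
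\end{equation}

Except at finitely many values of $t$, we have
\begin{equation}\label{chi}
|\chi|\le M(t-1)^2,\qquad |\pi|+|\chi'|\le M|t-1|\sqrt{\pi'} .
\end{equation}
If $\vartheta>0$, this holds because $\pi'\ge\mu$, $\pi(1)=0$, and $\chi$ vanishes near $1$. If $\vartheta=0$, then $\Phi^*=0$, so $\pi=\chi=0$ on $[t_-,t_+]$, while $\pi'\ge\mu$ outside this interval. The omitted values play no role, since $\nabla t=0$ a.e.\ on each level set of $t$.

When $B_2=0$ we have no pointwise smallness of $h-h^*$. We use instead the equation $h-h^*=g(s^*)-g(u)+\Delta u/(\lambda u)$ and integrate by parts:
\begin{align*}
\int_\Omega(h-h^*)\chi(t)\dx={}&\int_\Omega\Big(g(s^*)-g(u)+\frac{|\nabla\log u|^2}{\lambda}\Big)\chi(t)\dx\\
&-\frac1\lambda\int_\Omega\chi'(t)\nabla t\cdot\nabla\log u\dx-\frac{\tilde q}{\lambda}\int_{\partial\Omega}\chi(t)\dS .
\end{align*}
Put
\[
X=\int_\Omega\big((t-1)^2+\lambda^{-1}\pi'(t)|\nabla t|^2\big)\dx .
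\]
We have $|u-s^*|+\lambda^{-1/2}|\nabla\log u|\le M\delta$. By \eqref{chi}, the first two terms on the right are bounded by $M\delta X$. So is the term $2\lambda^{-1}\int_\Omega\pi(t)\nabla t\cdot\nabla\log u\dx$ in \eqref{diff}. By the trace inequality in $W^{1,1}(\Omega)$, the boundary term is at most
\[
\frac M\lambda\int_\Omega\big(|\chi(t)|+|\chi'(t)||\nabla t|\big)\dx\le M\lambda^{-1/2}X .
\]
Now \eqref{diff} and \eqref{both} give
\[
J(k,v)-J(h,u)\le\big(-\mu+M\delta+M\lambda^{-1/2}\big)X .
\]
Take $\delta$ small and $\lambda$ large. The last assertion follows because $v=u$ implies $k=h$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T3}.} If $B_1\ge r_0$ and $h\not\equiv0$, then $J(h,u)\le\int_\Omega h(u-B_1)\dx<0$ by \eqref{upper}. The control $h\equiv0$ has payoff $0$. This proves (i). Part (ii) is Lemma \ref{one}.

For (iii), take $\delta$ from Proposition \ref{verify}. By Lemmas \ref{local}(a) and \ref{rigid}, the solutions of (OS) with $D\le\delta$ satisfy
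\begin{equation}\label{gap}
D(u,p)\to0\quad\text{as }\lambda\to\infty,
\end{equation}
uniformly over such solutions and over Robin coefficients in $[0,q]$. Fix $\lambda$ so large that Proposition \ref{verify} applies and that $D\le\delta$ implies $D\le\delta/2$. Let $\Sigma$ be the set of Robin coefficients in $[0,q]$ for which (OS) has a solution with $D\le\delta$. By Lemma \ref{scalar}(ii), $0\in\Sigma$.

The set $\Sigma$ is closed. Indeed, along a sequence of such solutions the adjoints are bounded in $W^{2,r}(\Omega)$, so we can pass to the limit in \eqref{main} and \eqref{adj} as in Lemma \ref{compact}. Condition \eqref{VI} is equivalent to
\[
\int_\Omega\big(\Phi h-C(h)\big)\dx\ge\int_\Omega\big(\Phi k-C(k)\big)\dx\quad\text{for all }k\in U .
\]
This is preserved under uniform convergence of $\Phi$ and weak convergence of $h$.

The set $\Sigma$ is also open in $[0,q]$. Let $q_0\in\Sigma$, with solution $(h_0,u_0,p_0)$. Then $D(u_0,p_0)\le\delta/2$, and $(h_0,u_0)$ is the only optimal pair for $q_0$. Let $q_n\to q_0$, and let $(h_n,u_n)$ be optimal for $q_n$. By Lemma \ref{necessary} and the implicit function theorem, the control $h_0$ has states for the coefficients $q_n$ that converge uniformly to $u_0$. Hence $\liminf J(h_n,u_n)\ge J(h_0,u_0)$. By Lemma \ref{compact}, every limit point of $(h_n,u_n)$ is optimal for $q_0$. Therefore $u_n\to u_0$ in $C^1(\overline\Omega)$ and $h_n\to h_0$ weakly$^*$. For large $n$, Lemma \ref{necessary} gives uniformly bounded adjoints $p_n$ such that $(h_n,u_n,p_n)$ solves (OS). By compactness and the uniqueness of $p_0$, they converge uniformly to $p_0$. So $D(u_n,p_n)\le\delta$ and $q_n\in\Sigma$ for large $n$.

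It follows that $q\in\Sigma$. By Proposition \ref{verify}, the corresponding solution gives the only optimal pair $(h_\lambda,u_\lambda)$. By \eqref{gap}, $u_\lambda\to s^*$ uniformly. Applying \eqref{weakdual} and \eqref{test} with the function $\Pi$ of Lemma \ref{calib}, we get
\[
J(h_\lambda,u_\lambda)\le F^*|\Omega|-\frac q\lambda\int_{\partial\Omega}u_\lambda\Pi(u_\lambda)\dS=F^*|\Omega|-\frac q\lambda\big(s^*p^*+o(1)\big)|\partial\Omega| .
\]
Lemma \ref{constant} gives the matching lower bound. Since $s^*p^*=h^*/g'(s^*)$, this proves \eqref{value}. \qed

\section{Nonuniqueness of the optimal control}\label{s7}

\noindent{\bf Proof of Theorem \ref{T4}.} Let $s_-<s_+$ be maximizers for $B_1=b$. Since $F$ is a nonconstant rational function, we can choose $\sigma_1<\sigma_2$ in $(s_-,s_+)$ such that $[\sigma_1,\sigma_2]$ contains no maximizer. Let $\psi$ be the continuous function that equals $0$ below $\sigma_1$, equals $1$ above $\sigma_2$, and is affine in between.

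For $B_1=b$ we have $v_0\le s_-<\sigma_1$, and \eqref{H0} gives $\Ham(v,\Pi_0(v))<F^*$ on $[\sigma_1,\sigma_2]$. The numbers $F^*$ and $v_0$ depend continuously on $B_1$. After decreasing $\beta$, we may therefore assume that $\mathcal B=[b-\beta,b+\beta]\subset(0,r_0)$ and that, for all $B_1\in\mathcal B$,
\[
v_0<\sigma_1,\qquad \Ham(v,\Pi_0(v))\le F^*-\mu\ \text{ on }[\sigma_1,\sigma_2].
\]
Since $\Pi_0'\ge B_1/v^2$ for $v>v_0$, the function $\Xi=\Pi_0-\mu\psi$ is nonnegative and nondecreasing if $\mu$ is small. Apply \eqref{test} to the Lipschitz functions $v\mapsto n\int_v^{v+1/n}\Xi$ and let $n\to\infty$. This gives $\int_\Omega\Xi(u)(f(u)-hu)\dx\ge0$ for every admissible pair. Using \eqref{weakdual} with $\Pi_0$ and \eqref{test} with $\psi$, we conclude that
\[
J(h,u)\le F^*|\Omega|-\mu\,\big|\{\sigma_1\le u\le\sigma_2\}\big|-\frac\mu\lambda\int_\Omega|\nabla\psi(u)|^2\dx .
\]
For an optimal pair, Lemma \ref{constant} gives $J(h,u)\ge F^*|\Omega|-M/\lambda$, uniformly for $B_1\in\mathcal B$. Hence
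\[
\big|\{\sigma_1\le u\le\sigma_2\}\big|\le\frac M\lambda,\qquad \int_\Omega|\nabla\psi(u)|^2\dx\le M .
\]
By the Cauchy--Schwarz inequality, $\int_\Omega|\nabla\psi(u)|\dx\le M\lambda^{-1/2}$. Let $\overline\psi(u)$ be the mean of $\psi(u)$ over $\Omega$. If $\overline\psi(u)=\frac12$, Poincar\'e's inequality in $L^1$ gives
\[
\tfrac12\big(|\Omega|-M/\lambda\big)\le\int_\Omega\big|\psi(u)-\tfrac12\big|\dx\le M\lambda^{-1/2}.
\]
So for large $\lambda$, no optimal pair with $B_1\in\mathcal B$ has $\overline\psi(u)=\frac12$.

By Lemma \ref{one}, the values $b\pm\beta$ are not exceptional. By Lemma \ref{scalar}(iii), the maximizer for $b-\beta$ is at most $s_-$, and the maximizer for $b+\beta$ is at least $s_+$. For large $\lambda$, Theorem \ref{T3} then shows that the optimal state has $\overline\psi(u)=0$ at $b-\beta$ and $\overline\psi(u)=1$ at $b+\beta$.

Fix such a $\lambda$. Consider the set of $B_1\in\mathcal B$ having an optimal pair with $\overline\psi(u)\le\frac12$, and the set of those having one with $\overline\psi(u)\ge\frac12$. Both are nonempty, they cover $\mathcal B$, and they are closed by Lemma \ref{compact}. So they have a common point. At that $B_1$ there are two optimal pairs with different states.

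These pairs have different controls. Suppose that they shared a control $h$. Then $h\not\equiv0$, because the optimal payoff is positive for large $\lambda$. The largest state for $h$ lies above both states. By the strong maximum principle it lies strictly above one of them in $\Omega$, and so it gives a larger payoff. This is a contradiction.

\smallskip
\noindent{\bf The example.} Let $c=3/2$, $K=16/3$, $H=1/2$ and $B_2\le1/10$. Then $cK=8$, so Theorem \ref{T1}(a) gives the assertion about states. We have $g(\sqrt3)=9\sqrt3/16<1$, so $\sqrt3<r_0$. Since $g'(\sqrt3)=0$, Lemma \ref{scalar}(ii) shows that $\sqrt3$ is not a maximizer for any $B_1\in[0,r_0)$.

Let $B_1=0$. As $g(1/3)=41/80$, the point $1/3$ lies in $S$, and
\[
F(1/3)\ge\frac{13}{80}-\frac1{10}\Big(\frac{39}{80}\Big)^2>0.138 .
\]
For $s\in S$ with $s\ge\sqrt3$,
\[
F(s)\le K\big(1-g(\sqrt3)\big)=\frac{16}{3}-3\sqrt3<0.138 .
\]
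So for $B_1=0$ all maximizers are below $\sqrt3$. For $B_1=\sqrt3$ they are all above $\sqrt3$, by Lemma \ref{scalar}(ii). The set of $B_1\in[0,\sqrt3]$ with a maximizer at most $\sqrt3$, and the set of those with a maximizer at least $\sqrt3$, are closed and nonempty and cover $[0,\sqrt3]$. They meet at some $b\in(0,\sqrt3)$, and for $B_1=b$ there are two maximizers. \qed

\end{document}
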